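# A Short Proof of Bender's Multiplier Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bender's multiplier rule for set, inequality, and equality constraints is proved directly from Zorn's lemma and the connectedness of the real line, without any separation or extension theorem. The set of directions and the constraint cone are assumed convex, with nonempty intrinsic cores. Complementary slackness is obtained when the set of directions contains the origin, or when the constraint qualification holds on the cone which that set generates. The published statement omits both this proviso and the convexity of the constraint cone; examples show that each omission makes it false.

**Key Words.** Multiplier rules, constraint qualification, intrinsic core, maximal subspaces, complementary slackness.

## 1. Introduction

This paper gives a short, self-contained proof of the main multiplier rule of Bender (Ref. 1, Theorem 5.2), whose constraint qualification involves the cost function. The rule appears below as Theorem 3.1. Its companion without equality constraints and its application to minimization (Ref. 1, Theorems 3.2 and 5.1) are then obtained at full strength.

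The original proof rests on a separation theorem for two convex sets with nonempty intrinsic cores and on a theorem about linear images of such sets. Both are attributed to Klee (see Ref. 2) and quoted without proof. Present-day treatments reach that separation theorem by passing to an affine hull, in which the intrinsic core becomes a core; see Díaz Millán and Roshchina (Ref. 3, Propositions 4.11 and 4.12). Separation for sets with a core is derived in turn from complementary convex sets, as in Holmes (Ref. 4), or from the Minkowski gauge and the Hahn–Banach theorem, as in Cuong et al. (Ref. 5, Section 3).

Here, that whole chain is replaced by one short argument, Lemma 2.1. Its closest antecedent is the classical proof that a maximal subspace missing a nonempty open convex set is a hyperplane, which is recalled in Ref. 6, Section 3. The maximal subspace and the use of connectedness are taken from that proof. The simplification is that openness is needed in only one direction, where it can be created by adding an open ray, and that connectedness is needed only on lines through the given set. Maximality accounts for the rest of the space. Thus, there is no gauge, no restriction to an affine hull, no extension of a functional, and no limiting passage from the core of a set to the set itself.

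Theorem 5.2 of Ref. 1 cannot be proved exactly as printed, and two corrections are needed. First, the cone $B$ must be convex, as the original proof tacitly assumes. Second, complementary slackness can fail if the set $K$ of directions does not contain $0$. Counterexamples are given in Section 5. For convex $B$, every other assertion of that theorem is proved with no added hypothesis.

## 2. Notation and Preliminary Results

All vector spaces are real. The algebraic dual of $Y$ is written $Y'$; if $Y$ is normed, its continuous dual is written $Y^*$. A cone is a set closed under multiplication by nonnegative scalars.

**Definition 2.1.** The *intrinsic core* of a set $C$, written $\operatorname{icr} C$, consists of the points $c_1\in C$ such that, for each $d\in\operatorname{span}(C-C)$,

$$c_1+\delta d\in C\qquad\text{for all sufficiently small }\delta>0.$$

This is the set $\mathrm{cr}_{\mathrm{aff}}\,C$ of Ref. 1.

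**Remark 2.1.** If $C$ is convex, $c\in C$, $c_1\in\operatorname{icr}C$, and $t>0$, then

$$(c+tc_1)/(1+t)\in\operatorname{icr}C.$$

Indeed, moving this point by $\delta d$ amounts to moving $c_1$ by $\delta(1+1/t)d$. In a normed space, the same statement holds with $\operatorname{int}$ in place of $\operatorname{icr}$, since $(c+t\operatorname{int}C)/(1+t)$ is an open subset of $C$.

The next statement is a form of the known support theorem (compare Ref. 3, Proposition 4.11). The economy lies in its proof.

**Lemma 2.1.** Let $C$ be a convex subset of a vector space $V$, and let $e\in C$. Assume that, for each $c\in C$,

(a) $c+te\ne0$ for all $t>0$,

(b) $e+\delta(e-c)\in C$ for some $\delta>0$.

Then, there exists $\ell\in V'$ such that $\ell e=1$ and $\ell\ge0$ on $C$.

**Proof.** By (a), the convex set $U=C+(0,\infty)e$ misses $0$. By Zorn's lemma, there is a subspace $N$ which is maximal among those missing $U$. The convex set $W=U+N$ also misses $0$. If $v\notin N$, then $N+\mathbb Rv$ meets $U$. Therefore,

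$$\text{every } v\notin N\text{ has a nonzero multiple in }W.\tag{1}$$

Fix $c\in C$, and put

$$I^+=\{t\in\mathbb R: s(c+te)\in W\text{ for some }s>0\},$$

$$I^-=\{t\in\mathbb R: s(c+te)\in W\text{ for some }s<0\}.$$

These sets are disjoint, because $W$ is convex and misses $0$. They are open, because $w\in W$ implies $w+\epsilon e\in W$ for small $|\epsilon|$. They are nonempty, because $U$ contains $c+e$ and, by (b), $-\delta c+(2+\delta)e$.

Since $\mathbb R$ is connected, some $t$ belongs to neither set. By (1), $c+te\in N$; and $t\le0$, since $N$ misses $U$. Hence,

$$C\subseteq N+[0,\infty)e.$$

It follows that $W\subseteq N+\mathbb Re$, and so $V=N+\mathbb Re$ by (1). Finally, $e\notin N$, since $2e\in U$. The required functional is given by $\ell(n+\tau e)=\tau$ for $n\in N$, $\tau\in\mathbb R$. ∎

## 3. Abstract Multiplier Rules

In Theorem 5.2 of Ref. 1, the maps $F,G,H$ below are the linear Neustadt derivatives of $f,g,h$ at $x_0$, and $b_0=g(x_0)$. Condition (2) is then condition (6) of that paper. The norms and the closedness of $B$ assumed there are not needed.

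**Theorem 3.1.** (*Bender, corrected*). Let $X,Y,Z$ be vector spaces, and let

$$F:X\to\mathbb R,\qquad G:X\to Y,\qquad H:X\to Z$$

be linear. Let $K\subseteq X$ be a convex set and $B\subseteq Y$ a convex cone, both with nonempty intrinsic cores, and let $b_0\in B$. If

$$Fk\ge0\quad\text{whenever}\quad k\in K,\quad Gk+b_0\in\operatorname{icr}B,\quad Hk=0,\tag{2}$$

then there exist $\eta\in\mathbb R$, $y'\in Y'$, $z'\in Z'$, not all zero, such that

(i) $\eta Fk+y'Gk+z'Hk\ge0$ for all $k\in K$,

(ii) $\eta\ge0$ and $y'b\le0$ for all $b\in B$.

If $0\in K$, these multipliers also satisfy

(iii) $y'b_0=0$.

Conversely, whether or not $0\in K$, if (i), (ii), (iii) hold with $\eta>0$, then (2) holds with $B$ in place of $\operatorname{icr}B$.

**Proof.** Choose $k_1\in\operatorname{icr}K$ and $b_1\in\operatorname{icr}B$. Define an affine map $T$ into $\mathbb R\times Y\times Z$, a convex set $C$, and a point $e\in C$ by

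$$T(r,k,b)=(Fk+r,\ Gk+b_0-b,\ Hk),$$

$$C=T\big([0,\infty)\times K\times B\big),\qquad e=T(1,k_1,b_1).$$

To check the hypotheses of Lemma 2.1, let $c=T(r,k,b)$, where $r\ge0$, $k\in K$, $b\in B$. For $t>0$, Remark 2.1 gives

$$(c+te)/(1+t)=T(\bar r,\bar k,\bar b),\qquad \bar r>0,\quad\bar k\in K,\quad\bar b\in\operatorname{icr}B.$$

If this vector were zero, $\bar k$ would violate (2). Thus, (a) holds. So does (b), since

$$e+\delta(e-c)=T\big(1+\delta(1-r),\ k_1+\delta(k_1-k),\ b_1+\delta(b_1-b)\big)\in C$$

for small $\delta>0$. The lemma provides a nonzero functional $(\eta,y',z')$ which is nonnegative on $C$; that is,

$$\eta r+\eta Fk+y'Gk+z'Hk\ge y'(b-b_0)\qquad\text{for all }r\ge0,\ k\in K,\ b\in B.\tag{3}$$

The choice $r=0$, $b=b_0$ gives (i). Letting $r\to\infty$ gives $\eta\ge0$; replacing $b$ by $\lambda b$ and letting $\lambda\to\infty$ gives the rest of (ii). If $0\in K$, the choice $(r,k,b)=(0,0,0)$ gives $y'b_0\ge0$, and (iii) follows from (ii).

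For the converse, let $k\in K$, $Gk+b_0\in B$, and $Hk=0$. Then,

$$\eta Fk\ge-y'Gk=-y'(Gk+b_0)\ge0,$$

so that $Fk\ge0$. ∎

**Remark 3.1.** If $0\notin K$, all of (i), (ii), (iii) can still be obtained, provided that (2) holds with $K$ replaced by the convex cone $\hat K=[0,\infty)K$. It suffices to apply the theorem to $\hat K$, which contains $0$ and has $k_1$ in its intrinsic core. To check the last point, write a vector of $\operatorname{span}\hat K$ as $\lambda k_1+d$, with $d\in\operatorname{span}(K-K)$. For small $\delta>0$,

$$k_1+\delta(\lambda k_1+d)=(1+\delta\lambda)\Big(k_1+\frac{\delta}{1+\delta\lambda}\,d\Big)\in\hat K.$$

This form of the qualification excludes no problem having multipliers which satisfy (i), (ii), (iii) with $\eta>0$. Indeed, (i) passes from $K$ to $\hat K$, and the converse part of the theorem then applies to $\hat K$.

The same argument yields Theorem 3.2 of Ref. 1, in which $B$ need not be a cone and $K$ may have an empty intrinsic core.

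**Theorem 3.2.** (*Bender*). Let $X$ be a vector space, $Y$ a normed space, and $F:X\to\mathbb R$, $G:X\to Y$ linear. Let $K\subseteq X$ and $B\subseteq Y$ be convex, with $0\in K$, $b_0\in B$, and $\operatorname{int}B\ne\varnothing$. If

$$Fk\ge0\quad\text{whenever}\quad k\in K,\quad Gk+b_0\in\operatorname{int}B,\tag{4}$$

then there exist $\eta\in\mathbb R$ and $y^*\in Y^*$, not both zero, such that

(i) $\eta Fk+y^*Gk\ge0$ for all $k\in K$,

(ii) $\eta\ge0$ and $y^*(b-b_0)\le0$ for all $b\in B$.

Conversely, if (i) and (ii) hold with $\eta>0$, then (4) holds with $B$ in place of $\operatorname{int}B$.

**Proof.** Define $T,C,e$ as before, without the third coordinate, taking $k_1=0$ and $b_1\in\operatorname{int}B$. Condition (a) follows as before from (4) and Remark 2.1. Condition (b) holds because $C$ contains $[0,\infty)\times(b_0-B)$, which is a neighborhood of $e$.

Hence, (3) holds, without the term in $H$, for some nonzero pair $(\eta,y')$. Letting $r\to\infty$ gives $\eta\ge0$. With $r=0$, the choices $b=b_0$ and $k=0$ give, respectively, (i) and the rest of (ii) for $y^*=y'$. This functional is bounded above on a ball, so it is continuous.

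For the converse, $k\in K$ and $Gk+b_0\in B$ imply $\eta Fk\ge-y^*Gk\ge0$. ∎

## 4. Application of Theorem 3.1

The necessary condition for a minimum in Ref. 1, Theorem 5.1, needs no correction, even though it does not assume $0\in K$. It uses two notions credited in Ref. 1 to Neustadt and Varaiya, respectively.

**Definition 4.1.** A map $f$ between normed spaces has *Neustadt derivative* $F$ at $x_0$ if, for every $k$,

$$[f(x_0+\epsilon u)-f(x_0)]/\epsilon\to Fk\qquad\text{as }\epsilon\to0^+,\ u\to k.$$

**Definition 4.2.** For $x_0\in A$, the *local cone* $\mathrm{LC}[A;x_0]$ is the set of limits of sequences $\lambda_n(a_n-x_0)$, where $a_n\in A$ and $0<\lambda_n\uparrow\infty$.

The sequence argument in the next proof is that of Ref. 1, Lemma 4.1, and goes back to Nagahisa and Sakawa (Ref. 7).

**Theorem 4.1.** (*Bender*). Let $X,Y,Z$ be normed spaces, and let $f:X\to\mathbb R$, $g:X\to Y$, $h:X\to Z$ have linear Neustadt derivatives $F,G,H$ at $x_0$. Let $A\subseteq X$, and let $B\subseteq Y$ be a convex cone with nonempty interior. Assume that $x_0$ minimizes $f$ on $A\cap g^{-1}(B)\cap h^{-1}(0)$ and that

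$$\mathrm{LC}[A;x_0]\cap\ker H\subseteq\mathrm{LC}[A\cap h^{-1}(0);x_0].\tag{5}$$

Then, for each convex $K\subseteq\mathrm{LC}[A;x_0]$ with nonempty intrinsic core, there exist $\eta\in\mathbb R$, $y'\in Y^*$, $z'\in Z'$, not all zero, satisfying (i), (ii), (iii) of Theorem 3.1 with $b_0=g(x_0)$.

**Proof.** First, $\operatorname{icr}B=\operatorname{int}B$. Interior points clearly belong to the intrinsic core. Conversely, if $b\in\operatorname{icr}B$ and $b_1\in\operatorname{int}B$, then $\tilde b=b+\delta(b-b_1)\in B$ for some $\delta>0$, and $b=(\tilde b+\delta b_1)/(1+\delta)$ is interior by Remark 2.1.

Next, (2) is verified on $\hat K$, which is contained in the cone $\mathrm{LC}[A;x_0]$. Let $k\in\hat K$, $Gk+b_0\in\operatorname{int}B$, and $Hk=0$. By (5), there are $a_n\in A\cap h^{-1}(0)$ and $\lambda_n\uparrow\infty$ with $\lambda_n(a_n-x_0)\to k$. Then,

$$y_n=b_0+\lambda_n[g(a_n)-b_0]\to b_0+Gk\in\operatorname{int}B.$$

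For large $n$, it follows that $y_n\in B$ and

$$g(a_n)=(1-1/\lambda_n)b_0+y_n/\lambda_n\in B.$$

Thus, $a_n$ is feasible for large $n$, and

$$Fk=\lim\lambda_n[f(a_n)-f(x_0)]\ge0.$$

Remark 3.1 now supplies the multipliers. Since $y'\le0$ on a ball, $y'$ is continuous. ∎

## 5. Examples

The first two examples satisfy every printed hypothesis of Theorem 5.2 of Ref. 1, but not its conclusion. In both, $X=\mathbb R^2$, $Z=\mathbb R$, $x_0=(0,0)$, and

$$f(u,v)=-u,\qquad h(u,v)=v.$$

Throughout this section, (i), (ii), (iii) refer to Theorem 3.1.

**Example 5.1.** Let

$$Y=\mathbb R,\qquad g(u,v)=u-1,\qquad B=(-\infty,0],\qquad K=[2,3]\times\mathbb R.$$

Here, $b_0=-1$ and $Gk+b_0\ge1$ on $K$, so (2) holds vacuously. Condition (iii) forces $y'=0$. Condition (i) then reads $-\eta u+z'v\ge0$ on $K$; together with $\eta\ge0$, this forces $\eta=z'=0$.

**Remark 5.1.** Thus, the hypothesis $0\in K$ cannot simply be deleted from (iii). The error in Ref. 1 lies in its Remark 3.1(ii), which asserts that this hypothesis is superfluous when $B$ is a convex cone.

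**Example 5.2.** Let

$$Y=\mathbb R^2,\qquad g(u,v)=(u,u),\qquad B=\{(p,q):\min(p,q)\le0\},\qquad K=X.$$

The closed cone $B$ has intrinsic core $\{(p,q):\min(p,q)<0\}$, so (2) holds. Since $B$ contains both coordinate axes, (ii) forces $y'=0$, and then (i) forces $\eta=z'=0$. Thus, the convexity of $B$ cannot be omitted.

**Example 5.3.** Let $M$ be a subspace of a normed space $Z$, and let $\varphi\in M'$ satisfy $\varphi m\le\|m\|$ on $M$. Take $X=\mathbb R\times Z\times M$, $Y=B=\{0\}$, and

$$K=\{(t,z,m):\|z\|\le t\},\qquad F(t,z,m)=t-\varphi m,\qquad H(t,z,m)=z-m.$$

The set $K$ has interior points, and (2) holds. In (i), $\eta=0$ would force $z'=0$, so one may take $\eta=1$. Setting $t=0$, $z=0$ shows that $-z'$ extends $\varphi$. Setting $m=0$, $t=\|z\|$ shows that $-z'z\le\|z\|$.

**Remark 5.2.** The multiplier rule therefore contains the Hahn–Banach theorem for real normed spaces. Any proof of the rule must supply or quote an argument of at least that strength. Here, that argument is the proof of Lemma 2.1.
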